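# An exponential lower bound for bounded iterations along the unweighted Gauss-Newton direction

Claude

*Autonomous unpublished manuscript*

Key words: Interior-point method, Semidefinite programming, Gauss-Newton, Lower bound.
MSC: 90C22, 90C51, 90C60.

**Abstract**

Kruk and Wolkowicz analysed a short-step algorithm for semidefinite programs that uses the unweighted Gauss-Newton direction. Their iteration bound grows like $\sigma_{\min}^{-3}$, where $\sigma_{\min}$ is the smallest singular value of the Jacobian along the central path. We construct programs of order six, with bounded data and satisfying their assumptions, on which every sequence of Gauss-Newton steps from a given central point needs $\Omega(\sigma_{\min}^{-1/8})$ steps to reach a fixed accuracy, provided its primal iterates are uniformly bounded or positive semidefinite. The barrier parameters are arbitrary, and so are the common primal-dual step lengths in $[0,1]$. The bound is exponential in the bit length and is attained on these programs. We also show that, under the same assumptions and from a central point, corrector steps lower the general exponent from $3$ to $3/16$, up to logarithmic factors.

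## 1 The Gauss-Newton direction

This note examines how far the convergence theorem of Kruk and Wolkowicz [4], for the Gauss-Newton direction of [3], can be improved. They propose two goals: to replace the smallest singular value in their step rule, perhaps by Renegar's condition measure [7], and to find a polynomial long-step algorithm. For their direction and bounded primal iterates, we show that no choice of targets and common step lengths in $[0,1]$ gives polynomiality. The lower bound is Theorem 3.6, and the complementary upper bound is Theorem 4.4.

We consider the pair

$$\min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\in\mathbb S^n_+\},\qquad \max\{\langle b,y\rangle\mid \mathcal A^*(y)+Z=C,\ Z\in\mathbb S^n_+\}.\tag{1}$$

Matrix norms are Frobenius norms, and $\operatorname{sym}Y=(Y+Y^\top)/2$. For $s=(X,y,Z)$ let

$$F_\mu(s):=\big(\mathcal A^*(y)+Z-C,\ \ \mathcal A(X)-b,\ \ ZX-\mu I\big).\tag{2}$$

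The Jacobian $F'(s)$ does not depend on $\mu$. Our assumptions are those of [4].

**Assumptions 1.1** *Both programs are strictly feasible, $\mathcal A$ is surjective, and the primal-dual optimal solution is unique and strictly complementary.*

We use the following result of [3], also stated as [4, Lemma 1.1].

**Lemma 1.2** *Under Assumptions 1.1, $F'(s)$ has full column rank whenever $X,Z\succ0$, and also at the optimal solution.* □

Let $s(\mu)=(X(\mu),y(\mu),Z(\mu))$ be the central path and $\sigma(\mu)$ the smallest singular value of $F'(s(\mu))$. Given $\mu_0>0$, put

$$\sigma_{\min}:=\inf_{0<\mu\le\mu_0}\sigma(\mu),\qquad \kappa:=\max\Big\{1,\ \sup_{0<\mu\le\mu_0}\frac{\mu}{\sigma(\mu)}\Big\},$$

and let $\sigma_{\max}$ be the supremum of the largest singular value over the same range. The path converges to the optimal solution, so Lemma 1.2 gives $\sigma_{\min}>0$.

A *run* is a finite or infinite sequence

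$$s_{k+1}=s_k-\alpha_k\,F'(s_k)^\dagger F_{\mu_{k+1}}(s_k),\qquad \alpha_k\in[0,1],\quad \mu_{k+1}\in\mathbb R,\tag{3}$$

in which the Jacobian has full column rank at each point from which a step is taken. The targets and step lengths may depend in any way on the data and the history. The iterates need not be feasible, positive definite or close to the central path.

The algorithm of [4] is the run with $\alpha_k=1$ and $\mu_k=\tau^k\mu_0$. When $n$, $\mu_0$ and $\sigma_{\max}$ are of order one, [4, Theorem 3.3] takes $1-\tau$ of order $\sigma_{\min}^3$. We show that the best possible exponent for runs with bounded primal iterates lies between $1/8$ and $3/16$.

## 2 The example and its central path

This section describes the example and the restrictions that it places on the least squares residual. For $0<\eta\le1$, the program $\mathrm{SDP}_\eta$ minimizes $-2X_{12}$ over $X\in\mathbb S^6_+$ subject to

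$$\eta^2X_{11}=\eta^2,\qquad \eta^2(X_{22}+X_{33})=\eta^2,\tag{4a}$$

$$X_{11}-\eta^2X_{44}=1-\eta^2,\quad X_{22}+X_{33}-\eta^2X_{55}=1-\eta^2,\quad X_{44}+X_{55}+X_{66}=3,\tag{4b}$$

$$X_{ij}=0\qquad(i<j,\ j\ge4).\tag{4c}$$

Equations (4a) and (4b) are equivalent to

$$X_{11}=X_{22}+X_{33}=X_{44}=X_{55}=X_{66}=1.\tag{5}$$

The program with constraints (5) and (4c) is called the *reference program*. The purpose of (4b) is to turn a small violation of (4a) into a large change of $X_{44}$ or $X_{55}$.

For block diagonal $X=\operatorname{Diag}(U,X_{33},\dots,X_{66})$ and $Z=\operatorname{Diag}(V,Z_{33},\dots,Z_{66})$ we write

$$U=\begin{bmatrix}1+e_1&u\\u&v\end{bmatrix},\quad X_{33}=1-v+e_2,\quad V=\begin{bmatrix}q&e_3-1\\e_3-1&z\end{bmatrix},\quad Z_{33}=z+e_4,\tag{6}$$

and set $p:=(u,v,q,z)$ and $e:=(e_1,\dots,e_4)$. The numbers $e_1,e_2$ measure primal infeasibility. In the dual residual, $e_3$ is the $(1,2)$ entry and $e_4$ is the $(3,3)$ entry minus the $(2,2)$ entry.

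**Lemma 2.1** *$\mathrm{SDP}_\eta$ satisfies Assumptions 1.1. Its central path is block diagonal, with $e=0$, with $X_{jj}=1$ and $Z_{jj}=\mu$ for $j\ge4$, and with*

$$p=\pi(t):=\Big(t,\ \frac{1+t^2}2,\ \frac{1+t^2}{2t},\ \frac1t\Big),\qquad \mu=\frac{1-t^2}{2t},\qquad 0<t<1.\tag{7}$$

*For $\mu_0=3/4$, that is $t=1/2$, we have $\sigma_{\max}=O(1)$ and $\sigma_{\min}=\Omega(\eta^8)$.*

Proof. By substitution, these points are strictly feasible and satisfy $ZX=\mu I$. A feasible $X$ has $X_{12}^2\le X_{22}\le1$. Hence the only primal solution is the point $X^*$ given by $t=1$. Dual feasibility and $ZX^*=0$ force $Z$ to be the point given by $t=1$ as well. The sum of these two matrices is positive definite.

Mark the reference program with a hat. Then $(\mathcal A,b)=(W\hat{\mathcal A},W\hat b)$, where $W$ acts on the first five coordinates by

$$(r_1,\dots,r_5)\mapsto(\eta^2r_1,\ \eta^2r_2,\ r_1-\eta^2r_3,\ r_2-\eta^2r_4,\ r_3+r_4+r_5)$$

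and fixes the others. Thus $\mathcal A$ is surjective, $\|W\|=O(1)$ and $\|W^{-1}\|=O(\eta^{-4})$. Moreover,

$$F'=\operatorname{Diag}(I,W,I)\,\hat F'\,\operatorname{Diag}(I,W^\top,I).$$

The operator $\hat F'$ does not depend on $\eta$, and by Lemma 1.2 it has full column rank on the compact arc $1/2\le t\le1$. The bounds follow. □

Consider one step $s_+=s+ds$ of a run, with target $\mu$ and step length $\alpha$. Here $ds$ includes the factor $\alpha$. Its residual is

$$(R_d,r,R):=\alpha F_\mu(s)+F'(s)\,ds.\tag{8}$$

The step multiplies the dual and primal residuals by $1-\alpha$ and adds $R_d$ and $r$ to them. Also,

$$Z\,dX+dZ\,X=R-\alpha(ZX-\mu I),\tag{9a}$$

$$Z_+X_+=(1-\alpha)ZX+\alpha\mu I+R+dZ\,dX.\tag{9b}$$

**Lemma 2.2** *The following hold along every run on $\mathrm{SDP}_\eta$ that starts at $s(3/4)$.*

1. *$X$ and $Z$ are block diagonal as in (6), and $X$ satisfies (4b). Furthermore $R=\operatorname{Diag}(S,R_{33},0,0,0)$ with $S\in\mathbb R^{2\times2}$, and*
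$$R_d=-\operatorname{sym}(RX),\qquad (SU)_{11}=0,\qquad (SU)_{22}=-R_{33}X_{33}.\tag{10}$$
2. *If $X\succeq0$, then $\|X\|\le6$.*
3. *If $\|X\|,\|X_+\|\le B$, then $e_1,e_2=O(\eta^2)$ at both points and $\operatorname{sym}(ZR)=O(\eta^6)$, with constants depending only on $B$.*

Proof. Suppose that $X,Z$ are block diagonal and the multipliers of (4c) vanish, as they do at the start. The least squares problem then splits orthogonally into a block diagonal part and an off-block part with zero right-hand side. Its solution is unique, so $s_+$ has the same structure.

Since (8) is orthogonal to the range of $F'(s)$,

$$\mathcal A(R_d)=0,\qquad R_d=-\operatorname{sym}(RX),\qquad \mathcal A^*(r)=-\operatorname{sym}(ZR).\tag{11}$$

The first equation is equivalent to $\hat{\mathcal A}(R_d)=0$. This gives (10), and also $R_{jj}X_{jj}=0$ for $j\ge4$. For such $j$ the matrix unit $E_{jj}$ lies in the range of $\mathcal A^*$. If $X_{jj}=0$, then $dX=0$ and $dZ=E_{jj}$ extend to a null vector of $F'(s)$, which is excluded. So $R_{jj}=0$. The last three diagonal entries of the third equation in (11) now give $r_3=r_4=r_5=0$, and (4b) is preserved.

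By (4b), $e_1=\eta^2(X_{44}-1)$ and $e_2=\eta^2(X_{55}-1)$. For $X\succeq0$ this yields $\|X\|\le\operatorname{trace}X=5+e_1+e_2\le6$. For bounded iterates it yields $e_1,e_2=O(\eta^2)$. Then $r_1,r_2=O(\eta^4)$ by (4a), and so $\mathcal A^*(r)=O(\eta^6)$. □

## 3 Slow convergence of bounded runs

Fix $B\ge6$ and a run on $\mathrm{SDP}_\eta$ from $s(3/4)$ with $\|X_k\|\le B$ for all $k$. Constants in $O(\cdot)$ in this section depend only on $B$. We fix $\rho>0$, small enough in terms of $B$, and assume $\eta\le\rho$.

Let $D$ be the traceless part of the leading $3\times3$ block of $ZX$. With $H:=VU$, define

$$\begin{aligned}\gamma&:=-H_{21}=(1+e_1)(1-e_3)-zu,& \beta&:=H_{11}-H_{22}=(1+e_1)q-zv,\\ \chi&:=-H_{12}=(1-e_3)v-qu,& \ell&:=2q-u-z.\end{aligned}\tag{12}$$

Expanding the products shows that

$$\gamma v=\beta u+(1+e_1)\chi,\qquad \gamma q=\chi z+(1-e_3)\beta,\tag{13}$$

$$2(ZX)_{11}-(ZX)_{22}-(ZX)_{33}=\ell+2qe_1-ze_2+ue_3-(1-v+e_2)e_4.\tag{14}$$

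By (9a), the matrices $US-H^\top dU$ and $SV-dV\,H^\top$ are symmetric. Therefore

$$\begin{aligned}(US)_{12}-(US)_{21}&=\beta\,du-\gamma\,dv+\chi\,de_1,\\ (SV)_{12}-(SV)_{21}&=\chi\,dz-\gamma\,dq-\beta\,de_3.\end{aligned}\tag{15}$$

Neither $\mu$ nor $\alpha$ appears in (15).

The idea is as follows. In the $(u,v)$ plane the central path is the parabola $2v=1+u^2$. A step from the path is tangent to it. Away from the path, $S$ is small compared with $\gamma$, and (15) forces the step to have slope nearly $\beta/\gamma$. The iterates can travel far along such a line, but we will show that the line turns by only $O(\eta)$ per step on average.

The line through $(u,v)$ with slope $\theta$ is tangent to the parabola when the discriminant

$$\Delta(\theta):=\theta^2-2\theta u+2v-1=(\theta-u)^2+\Delta(u)\tag{16}$$

vanishes. Suppose that $p=O(1)$ and $e=O(\eta^2)$. Then $\Delta(u)=2\chi-\gamma+u\ell+O(\eta^2)$, so (12) and (14) give

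$$\gamma,\ \beta,\ \chi,\ \ell,\ \Delta(u)\ =\ O(\|D\|+\eta^2).\tag{17}$$

**Definition 3.1** Let

$$\begin{aligned}\Phi^{\rm near}&:=|u-\tfrac12|+|\gamma u-\beta|/\eta^2&&\text{if }\gamma\le4\eta^2,\\ \Phi^{\rm far}&:=|\beta/\gamma-\tfrac12|+2|\Delta(\beta/\gamma)|^{1/2}&&\text{if }\gamma\ge\eta^2.\end{aligned}$$

Each is $+\infty$ otherwise, and $\Phi:=\min\{\Phi^{\rm near},\Phi^{\rm far}\}$. An iterate is *trapped* if

$$|e_3|,|e_4|\le\eta^2,\qquad |\ell|\le\eta,\qquad \|D\|\le4\gamma+\eta^2,\qquad \Phi\le\rho.\tag{18}$$

A trapped iterate is *near* if $\Phi=\Phi^{\rm near}$ and *far* otherwise. Its *slope* is $\theta:=u$ in the first case and $\theta:=\beta/\gamma$ in the second.

The proof has four parts. First we locate a trapped iterate.

**Lemma 3.2** *A near iterate satisfies $p=\pi(u)+O(\eta^2)$. A far iterate satisfies $\omega:=\chi/\gamma=\frac38+O(\rho)$. In both cases $p$ is close to the tangent to $\pi$ at $t=1/2$:*

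$$p=\big(u,\ \tfrac38+\tfrac12u,\ 2-\tfrac32u,\ 4-4u\big)+O(\rho).\tag{19}$$

Proof. In both cases $u,v=O(1)$, $e=O(\eta^2)$ and $|\theta-\frac12|\le\rho$.

At a near iterate $\|D\|=O(\eta^2)$. The formulas for $\gamma$ and $\chi$ give $z=1/u+O(\eta^2)$ and $q=v/u+O(\eta^2)$. Thus $p=O(1)$, and $\ell=O(\eta^2)$ by (17). These three relations yield $p=\pi(u)+O(\eta^2)$, and (19) follows.

At a far iterate $\|D\|\le5\gamma$, so $\omega=O(1)$. Dividing (13) by $\gamma$ gives

$$v=\theta u+\omega+O(\eta^2),\qquad q=\theta+\omega z+O(\eta^2).$$

Hence $\Delta(\theta)=\theta^2+2\omega-1+O(\eta^2)$. Since $|\Delta(\theta)|\le\rho^2$, we get $\omega=\frac38+O(\rho)$. Finally, $\ell=2\theta-(1-2\omega)z-u+O(\eta^2)$ and $|\ell|\le\eta$ give $z=4-4u+O(\rho)$. □

Next we bound the residual.

**Lemma 3.3** *A step from a trapped iterate has $R=O(\eta^3)$. If the iterate is far, then also $R=O(\eta^2\gamma)$.*

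Proof. Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $N:=SU$. By Lemma 2.2, for some scalar $\lambda$,

$$VS=\lambda J+O(\eta^6),\quad Z_{33}R_{33}=O(\eta^6),\quad N_{11}=0,\quad N_{22}=-R_{33}X_{33}.$$

Up to $O(\rho)$, the four numbers $\det U$, $\det V$, $X_{33}$, $Z_{33}$ equal

$$\tfrac38+\tfrac12u-u^2,\qquad 6u^2-14u+7,\qquad \tfrac58-\tfrac12u,\qquad 4-4u.$$

The roots $(1\pm\sqrt7)/4$, $(7\pm\sqrt7)/6$, $5/4$ and $1$ are distinct, and none is $1/2$. So there is an absolute constant $c_0>0$ such that at most one of the four numbers has modulus below $c_0$. At a near iterate none does.

*Far iterate.* We have $VN=\lambda JU+O(\eta^6)$ and $H^\top N=\lambda UJU+O(\eta^6)$. The $(1,1)$ entry of the second relation gives $\gamma N_{21}=O(\eta^6)$. The $(2,1)$ entry of the first then gives $\gamma\lambda=O(\eta^6)$.

If $|\det V|\ge c_0$, it follows that $\gamma S=O(\eta^6)$. Both $\gamma R_{33}X_{33}$ and $\gamma R_{33}Z_{33}$ are then $O(\eta^6)$, and hence so is $\gamma R_{33}$.

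If $|\det V|<c_0$, then $|Z_{33}|$ and $|\det U|$ are at least $c_0$. Thus $R_{33},N_{22}=O(\eta^6)$, and the $(2,2)$ entry of $VN$ gives $\gamma N_{12}=O(\eta^6)$. Hence $\gamma S=\gamma NU^{-1}=O(\eta^6)$.

In either case $R=O(\eta^6/\gamma)$. Both claims follow from $\gamma\ge\eta^2$.

*Near iterate.* Now $R_{33}=O(\eta^6)$. Since $VJV=(\det V)J$, we can write $S=\lambda'JV+O(\eta^6)$. The diagonal of $N=\lambda'JH+O(\eta^6)$ shows that $\lambda'\gamma$ and $\lambda'\chi$ are $O(\eta^6)$. By (13), so is $\lambda'\beta$. Multiply the first equation of (15) by $\lambda'$ and use $\|dX\|\le2B$:

$$\lambda'^2\,\big(zU_{11}+qv-2uV_{12}\big)=O\big(\eta^6(1+|\lambda'|)\big).$$

The bracket on the left exceeds $1$, so $\lambda'=O(\eta^3)$. □

The third part determines the direction of the step.

**Lemma 3.4** *For a step from a trapped iterate with slope $\theta$, put $\Gamma:=\max\{\gamma_+,\eta^2\}$. Then $dp=O(1)$, $de=O(\eta^2)$, and*

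$$(e_j)_+=(1-\alpha)e_j+O(\eta^3)\quad(j=3,4),\qquad \ell_+=(1-\alpha)\ell+O(\eta^2),\tag{20a}$$

$$\|D_+\|-4\gamma_+\le(1-\alpha)(\|D\|-4\gamma)+O(\alpha\ell^2+\eta^3),\tag{20b}$$

$$dv=\theta\,du+O(\eta^2),\qquad \|dp\|^2=O(\Gamma).\tag{20c}$$

Proof. By (10) and Lemma 3.3, $R_d=O(\eta^3)$. Together with Lemma 2.2, this proves the claims about $e$. Put $\zeta:=\eta^2(1+\|dp\|)$. Apply the functional $Y\mapsto2Y_{11}-Y_{22}-Y_{33}$ to (9a). By (14) and its differential,

$$2\,dq-du-dz=-\alpha\ell+O(\zeta).\tag{21}$$

At a near iterate $\ell=O(\eta^2)$. The off-diagonal entries of (9a) show that $z\,du+u\,dz$ and $dv-q\,du-u\,dq$ are $O(\zeta)$. Solving these two relations and (21) for $dz,dq,dv$ gives $dp=\pi'(u)\,du+O(\zeta)$.

At a far iterate, (15) and Lemma 3.3 give $dv=\theta\,du+O(\eta^2)$ and $dq=\omega\,dz+O(\eta^2)$. Then (21) becomes $(1-2\omega)\,dz=-du+\alpha\ell+O(\zeta)$.

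Since $du=O(1)$ and $\eta$ is small, both cases give $dp=O(1)$ and $\zeta=O(\eta^2)$. This proves (20a) and the first part of (20c). It also shows that

$$dp=\big(1,\tfrac12,-\tfrac32,-4\big)\,du+O\big(\rho|du|+\alpha|\ell|+\eta^2\big).\tag{22}$$

From (9b),

$$\gamma_+=(1-\alpha)\gamma-dz\,du+O(\eta^3),\qquad \beta_+=(1-\alpha)\beta-dz\,dv+dq\,de_1+O(\eta^3).\tag{23}$$

Up to the error in (22), the leading $3\times3$ blocks of $dX$ and $dZ$ have norms $\sqrt{5/2}\,|du|$ and $\sqrt{137/4}\,|du|$. The product of these two constants is less than $10$. Using Young's inequality on the cross terms, we obtain from (9b)

$$\gamma_+\ge(1-\alpha)\gamma+3\,du^2-O(\alpha\ell^2+\eta^3),\qquad \|D_+\|\le(1-\alpha)\|D\|+12\,du^2+O(\alpha\ell^2+\eta^3).$$

These imply (20b). By (18), $\gamma\ge-\eta^2$ and $|\ell|\le\eta$. So the first inequality gives $du^2=O(\Gamma)$, and (22) completes (20c). □

The last part shows that the potential grows slowly.

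**Lemma 3.5** *If $s$ is trapped and $\|D_+\|\le4\gamma_++\eta^2$, then $\Phi_+\le\Phi+O(\eta)$.*

Proof. Put $a:=|\gamma\theta-\beta|/\eta^2$ and $w:=|\Delta(\theta)|^{1/2}$.

- If $s$ is near, then $\Phi=|\theta-\frac12|+a$, and $w=O(\eta)$ by (17).
- If $s$ is far, then $\Phi=|\theta-\frac12|+2w$, and $a=0$.

By (23),

$$\gamma_+\theta-\beta_+=(1-\alpha)(\gamma\theta-\beta)+dz\,(dv-\theta\,du)-dq\,de_1+O(\eta^3).$$

Also $\Delta_+(\theta)=\Delta(\theta)+2(dv-\theta\,du)$, and $\Delta_+(u_+)=O(\Gamma)$ by (17). With (16) and (20c), these relations give

$$\begin{gathered}|\gamma_+\theta-\beta_+|\le a\eta^2+O(\eta^2\sqrt\Gamma),\\ |\Delta_+(\theta)|\le w^2+O(\eta^2),\qquad |u_+-\theta|\le w+O(\sqrt\Gamma).\end{gathered}\tag{24}$$

*Case 1: $s$ is near and $\gamma_+\le4\eta^2$, or $s$ is far and $\gamma_+\le\eta^2$.* The hypothesis gives $\gamma_+\ge-\eta^2$. By (24),

$$\Phi^{\rm near}_+\le|\theta-\tfrac12|+\big(1+|\gamma_+|/\eta^2\big)\,w+a+O(\eta).$$

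For either type of $s$, this is at most $\Phi+O(\eta)$.

*Case 2: $s$ is near and $\gamma_+>4\eta^2$, or $s$ is far and $\gamma_+>\eta^2$.* Here $\Gamma=\gamma_+$. Let $\xi:=\beta_+/\gamma_+-\theta$. For either type of $s$, (24) gives

$$|\xi|\le a/4+O(\eta),\qquad |\xi|\sqrt\Gamma\le a\eta+O(\eta^2).$$

Therefore

$$|\Delta_+(\theta+\xi)|=|\Delta_+(\theta)+2\xi(\theta-u_+)+\xi^2|\le(w+|\xi|)^2+O(a\eta+\eta^2),$$

and

$$\Phi^{\rm far}_+\le|\theta-\tfrac12|+2w+\tfrac34a+O(\sqrt{a\eta}+\eta).$$

The last term is at most $a/4+O(\eta)$. So again $\Phi_+\le\Phi+O(\eta)$. □

We can now prove the lower bound.

**Theorem 3.6** *For every $B\ge6$ there is a $c>0$ with the following property. Let $0<\eta\le1$, and let $s_0,\dots,s_k$ be a run (3) on $\mathrm{SDP}_\eta$ with $s_0=s(3/4)$ and $\|X_i\|\le B$ for all $i$. If $k\le c/\eta$, then*

$$\|Z_kX_k\|\ge\tfrac16.$$

*If in addition $X_k,Z_k\succeq0$, then $\langle X_k,Z_k\rangle\ge\frac12$. The bound on $\|X_i\|$ holds automatically when $X_i\succeq0$.*

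Proof. Take $c\le\rho$. The case $k=0$ is immediate, so we may assume $\eta\le c$. At $s_0$ the quantities $e,\ell,D,\gamma,\Phi$ vanish, so $s_0$ is trapped.

Suppose that $s_0,\dots,s_{i-1}$ are trapped, where $i\le k$. By (20a), at all indices up to $i$,

$$e_3,e_4=O(c\eta^2),\qquad \ell=O(c\eta).$$

A sequence with $x_0=0$ and $x_{j+1}\le(1-\alpha_j)x_j+\alpha_jK_1+K_2$, where $K_1,K_2\ge0$, satisfies $x_j\le K_1+jK_2$. Hence (20b) gives $\|D\|-4\gamma\le O(c\eta^2)$ at $s_i$. For small $c$, the first three conditions of (18) therefore hold at $s_i$. Lemma 3.5 now gives $\Phi(s_i)=O(i\eta)=O(c)$, which is at most $\rho$ for small $c$. By induction $s_k$ is trapped.

By (19), $\gamma=(2u-1)^2+O(\rho)$ and $H_{11}=2-\frac52u+O(\rho)$ at $s_k$. The first is at least $0.19-O(\rho)$ when $u\ge0.72$, and the second is when $u\le0.72$. Thus $\|Z_kX_k\|\ge1/6$.

If $X_k,Z_k\succeq0$, then $z\ge0$ and $\det V\ge0$ force $u\le0.73$. The leading $3\times3$ blocks alone then contribute

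$$q+z-2u+O(\eta^2)=6-\tfrac{15}2u+O(\rho)\ge\tfrac12$$

to $\langle X_k,Z_k\rangle$. The last claim is part 2 of Lemma 2.2. □

The stopping test of [4] implies $\|ZX\|\le(1+\sqrt6)\epsilon$. For $\epsilon\le1/25$ it therefore cannot be met within $c/\eta$ steps, and $1/\eta=\Omega(\sigma_{\min}^{-1/8})$ by Lemma 2.1. With $\eta=2^{-L}$, the input has $O(L)$ bits and the number of steps is $\Omega(2^L)$.

The next result addresses the proposals of [4, Section 4]. It also shows that an ill-conditioned $\mathcal A$ is not essential. Recall that Renegar's condition measure $\mathcal C$ is the norm of the data divided by their distance to the nearest primal or dual infeasible instance.

**Corollary 3.7**

1. *$\mathrm{SDP}_\eta$ has $\mathcal C=O(\eta^{-4})$. Hence the lower bound of Theorem 3.6 is $\Omega(\mathcal C^{1/4})$.*
2. *Theorem 3.6 applies to every run from $s(3/4)$ that takes full steps, has $\mu_{k+1}/\mu_k\in[7/8,1]$, and satisfies $\|F_{\mu_{k+1}}(s_{k+1})\|\le\frac12\|F_{\mu_{k+1}}(s_k)\|$ at each step.*
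3. *For runs with $X_i\succeq0$, Theorem 3.6 also holds when (4a) and (4b) are replaced by the following constraints, in which only $b$ depends on $\eta$:*
$$\begin{gathered}X_{11}=1,\qquad X_{22}+X_{33}=1,\qquad X_{11}-X_{44}=1-\eta^6,\\ X_{22}+X_{33}-X_{55}=1-\eta^6,\qquad X_{44}+X_{55}+X_{66}=3\eta^6.\end{gathered}$$

Proof. For part 1, multiplication by $W^{-1}$ turns a perturbation of size $c'\eta^4$ into a perturbation of size $O(c')$ of the reference program. That program is strictly feasible on both sides and has a surjective constraint map. So it stays primal and dual feasible for small $c'$.

For part 2, assume inductively that $X_k,Z_k\succ0$ and $\|F_{\mu_k}(s_k)\|\le\mu_k/2$. Put $\mu=\mu_{k+1}$. Then

$$\|F_\mu(s_k)\|\le\big(\tfrac12+\tfrac{\sqrt6}8\big)\mu_k<\mu,\qquad \|F_\mu(s_{k+1})\|<\mu/2.$$

Since $F_\mu$ is quadratic,

$$F_\mu(s_k+t\,ds)=(1-t)F_\mu(s_k)+(t-t^2)(R_d,r,R)+t^2F_\mu(s_{k+1}).$$

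The least squares residual has norm at most $\|F_\mu(s_k)\|$. For $t\in[0,1]$ the right side is thus a convex combination of vectors of norm less than $\mu$. So $ZX$ is nonsingular along the step, and $X_{k+1},Z_{k+1}\succ0$.

For part 3, the leading $3\times3$ blocks of the central path are unchanged, and so is the proof of part 1 of Lemma 2.2. The last three constraints are thus preserved. With $X\succeq0$ they give $e_1,e_2=O(\eta^6)$ and $\|X\|\le6$, and then $\operatorname{sym}(ZR)=O(\eta^6)$ by (11). The proof of Theorem 3.6 uses nothing else about the constraints. □

## 4 Convergence of a predictor-corrector algorithm

We return to a general pair (1) satisfying Assumptions 1.1. Constants in this section are absolute, and $M$ is any number with $M\ge\sqrt\kappa$.

For $0<\mu\le\mu_0$ let $T:=X(\mu)^{1/2}$, and define $P,Q,G$ by

$$X=T(I+P)T,\qquad Z=\mu T^{-1}(I+Q)T^{-1},\qquad G:=(I+Q)(I+P)-I.\tag{25}$$

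Put $\delta_\mu(s):=\|(P,Q)\|$ and $g_\mu(s):=\min_\lambda\|G-\lambda I\|$. If $\delta_\mu(s)<1$, then $X,Z\succ0$ and $g_\mu(s)\le2\delta_\mu(s)$.

Let $\mathcal L:=\{P\in\mathbb S^n\mid\mathcal A(TPT)=0\}$. The linear constraints hold, for a suitable $y$, exactly when $P\in\mathcal L$ and $Q\in\mathcal L^\perp$. The singular value enters only through the first lemma.

**Lemma 4.1** *For every $s$,*

$$\operatorname{dist}(P,\mathcal L)^2\le\frac{\|\mathcal A(X)-b\|^2}{\mu\,\sigma(\mu)},\qquad \operatorname{dist}(Q,\mathcal L^\perp)^2\le\frac{\|\mathcal A^*(y)+Z-C\|^2}{\mu\,\sigma(\mu)}.$$

Proof. Call the two residuals $r_0$ and $R_0$. Write the projection of $P$ on $\mathcal L^\perp$ as $P_0=T\mathcal A^*(w)T$. The Jacobian at $s(\mu)$ maps $(TP_0T,\ \mu w,\ -\mu T^{-1}P_0T^{-1})$ to $(0,r_0,0)$. Hence $\mu\|w\|\le\|r_0\|/\sigma(\mu)$. The first bound follows from $\|P_0\|^2=\langle w,r_0\rangle$.

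Let $Q_0$ be the projection of $Q$ on $\mathcal L$. Then $R_0=\mathcal A^*(w')+\mu T^{-1}Q_0T^{-1}$ for some $w'$. The Jacobian maps $(-TQ_0T,\ w',\ \mu T^{-1}Q_0T^{-1})$ to $(R_0,0,0)$. Hence $\|TQ_0T\|\le\|R_0\|/\sigma(\mu)$. The second bound follows from $\mu\|Q_0\|^2=\langle R_0,TQ_0T\rangle$. □

**Lemma 4.2** *Let $\delta=\delta_\mu(s)$ be below a small absolute constant, and let $g=g_\mu(s)$. After a full step with target $\mu$, both linear residuals have norm $O(\mu g\delta)$, and*

$$\delta_+=O(\delta^2+Mg\delta),\qquad g_+=O(\delta^2+\delta_+^2).$$

Proof. By orthogonal invariance we may take $T$ diagonal, with nondecreasing entries. Let $\operatorname{up}Y$ be the upper triangular part of $Y$, diagonal included. Then $\|\operatorname{up}Y\|\le\|T^{-1}YT\|$. If $\operatorname{up}Y=0$, then $\|T^{-1}YT\|\le\|Y\|$.

For a trial point $s'$ with coordinates $P',Q'$, the third component of $F_\mu(s)+F'(s)(s'-s)$ is $\mu T^{-1}Y'T$, where

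$$\begin{aligned}Y'&=G+(I+Q)(P'-P)+(Q'-Q)(I+P)\\&=P'+Q'+QP'+Q'P-QP.\end{aligned}\tag{26}$$

The map $(P',Q')\mapsto\operatorname{up}(P'+Q')$ is a bijection from $\mathcal L\times\mathcal L^\perp$ onto the upper triangular matrices. Its inverse has operator norm at most $\sqrt2$. For small $\delta$ there is therefore a point $s'$ that satisfies the linear constraints and has $\operatorname{up}Y'=0$ and $\|(P',Q')\|=O(\delta^2)$.

By the first line of (26), the matrix $(I+P)Y'-(G-\lambda I)^\top(P'-P)$ is symmetric for every $\lambda$. Consequently

$$\sqrt2\,\|Y'\|=\|Y'-Y'^\top\|=O(\delta\|Y'\|+g\delta),$$

and $Y'=O(g\delta)$.

The least squares residual is no larger than the residual at $s'$. So at $s_+$ the linear residuals are $O(\mu g\delta)$, and $\operatorname{up}Y_+=O(g\delta)=O(\delta^2)$. The second line of (26) gives $\|P_++Q_+\|=O(\delta^2+\delta\delta_+)$. Lemma 4.1 gives $\delta_+=O(\|P_++Q_+\|+Mg\delta)$. Absorbing the term $\delta\delta_+$ proves the bound on $\delta_+$. Finally, $g_+\le\|P_++Q_+\|+\delta_+^2$. □

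**Lemma 4.3** *Let $h=\sqrt n(1-\tau)>0$ be below a small absolute constant. If $\delta_\mu(s)\le h$, then $\delta_{\tau\mu}(s)=O(h)$ and $g_{\tau\mu}(s)=O(g_\mu(s))$.*

Proof. Let a dot denote differentiation along the central path with respect to $\log\mu$. The matrices $T^{-1}\dot XT^{-1}$ and $T\dot ZT/\mu$ are orthogonal to each other and sum to $I$. So the first has norm at most $\sqrt n$.

Fix $T_1:=X(\tau\mu)^{1/2}$. Then $Y:=T_1^{-1}X(\cdot)T_1^{-1}$ satisfies $\|\dot Y\|\le\sqrt n(1+\|Y-I\|)$. By Gronwall's inequality, $N:=T_1^{-1}T$ satisfies $\|NN^\top-I\|\le\tau^{-\sqrt n}-1=O(h)$. The change of target replaces $I+P$, $I+Q$ and $I+G$ by

$$N(I+P)N^\top,\qquad \tau^{-1}N^{-\top}(I+Q)N^{-1},\qquad \tau^{-1}N^{-\top}(I+G)N^\top.$$

Both claims follow. □

**Algorithm 1** Gauss-Newton predictor-corrector

| | |
|---|---|
| $\mu=\mu_0$, $s=s(\mu_0)$ | {Central starting point} |
| $\tau=1-c/(\sqrt n\,\kappa^{3/16})$ | {Reduction factor} |
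| **while** $\mu>\epsilon$ **do** | |
| $\quad\mu\leftarrow\tau\mu$ | {New target} |
| $\quad$ repeat $s\leftarrow s-F'(s)^\dagger F_\mu(s)$, $\lceil K\log\log(4\kappa)\rceil$ times | {Predictor, then correctors} |
| **end while** | |

**Theorem 4.4** *There are absolute constants $c,K>0$ for which the following holds. Under Assumptions 1.1, given $\kappa$, the point $s(\mu_0)$ and $0<\epsilon\le\mu_0/2$, Algorithm 1 keeps $X,Z\succ0$ and stops after*

$$O\Big(\sqrt n\,\kappa^{3/16}\,\log\log(4\kappa)\,\log\frac{\mu_0}\epsilon\Big)$$

*steps. Its output has $\langle X,Z\rangle\le2n\epsilon$, and both linear residuals have norm at most $\epsilon$.*

Proof. Take $M=\sqrt\kappa$, so that $h=cM^{-3/8}$. We show that each pass through the loop preserves

$$\delta_\mu(s)\le h,\qquad Mg_\mu(s)\le h.\tag{27}$$

Let $\delta_j,g_j$ be the values, relative to the new target, after $j$ steps of a pass. Lemma 4.3 gives $\delta_0,Mg_0=O(h)$. Lemma 4.2 then gives

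$$\delta_1,g_1=O(h^2),\qquad \delta_2=O(Mh^4).\tag{28}$$

Put $x_j:=\sqrt M\,\delta_j$, so that $x_1,x_2=O(c^2)$. For $j\ge2$, and as long as the $x_i$ with $i\ge1$ stay small, Lemma 4.2 gives

$$Mg_j=O(x_{j-1}^2+x_j^2),\qquad x_{j+1}\le K'\max\{x_{j-1},x_j\}^2$$

with an absolute $K'\ge1$. Let $w_j:=K'\max\{x_{j-1},x_j\}$. For small $c$ we have $w_2\le\frac12$, and by induction $w_{j+1}\le w_j$ and $w_{j+2}\le w_j^2$. Thus (27) holds again from some $j=O(\log\log(4\kappa))$ onward.

All $\delta_j$ are small, so the iterates are positive definite. At the end of a pass $\langle X,Z\rangle=\mu\operatorname{trace}(I+G)\le2n\mu$, and the linear residuals are at most $\mu$ by Lemma 4.2. There are at most $\lceil\log(\mu_0/\epsilon)/(1-\tau)\rceil$ passes. □

The same lemmas show that Theorem 3.6 is tight for its example.

**Corollary 4.5** *For $\mathrm{SDP}_\eta$ with $\mu_0=3/4$ we have $\sigma_{\min}=\Theta(\eta^8)$. Some positive definite run from $s(3/4)$ reaches the accuracy of Theorem 4.4 in $O(\eta^{-1}\log(1/\epsilon))$ steps.*

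Proof. Adding $\eta^2E_{11}+E_{44}-E_{66}$ to $X(\mu_0)$ creates a primal residual of norm $\eta^4$ and gives $P_{44}=1$. Every element of $\mathcal L$ has a zero $(4,4)$ entry. So Lemma 4.1 yields $\sigma(\mu_0)\le\eta^8/\mu_0$, which together with Lemma 2.1 proves the first claim.

Consider the program of order three with the same objective and only the constraints (4a). Restrict (11) to the leading $3\times3$ blocks and use $r_3=r_4=0$. This shows that these blocks, with multipliers $y_1+y_3/\eta^2$ and $y_2+y_4/\eta^2$, take Gauss-Newton steps for the smaller program. The proof of Lemma 2.1 applies to it with $W=\eta^2I$, so we may take $M=\Theta(\eta^{-2})$.

Use $h=c\eta$, with $c$ small, and two full steps per pass. By (28) and Lemma 4.2, $\delta_2=O(h^2)$ and $Mg_2=O(Mh^4)=O(h^2)$. Hence (27) is preserved. The residuals of (4a) after the two steps are $O(h^2/M)$ and $O(h^4)$, and both are $O(c^2\eta^4)$.

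By (4b), it follows that $X_{jj}=1+O(c^2)$ for $j\ge4$. Since $R_{jj}=0$, we have $X_{jj}(Z_+)_{jj}=\mu-Z_{jj}\,dX_{jj}$. By induction $Z_{jj}$ stays within a factor two of the most recent target. The full iterates are therefore positive definite, and the last three blocks contribute nothing to the linear residuals. □

## 5 Towards the exact exponent

The direction was introduced in [3]. A projected and scaled version was proved polynomial in [2], and the unweighted version was proved convergent in [4]. We know of no earlier lower bound for the latter, and of no published upper bound better than that of [4]. Lemma 4.2 treats the skew part of the linearized equation as a perturbation, in the spirit of Monteiro's analysis of symmetrized directions [5].

The closest negative results concern other directions. Wächter and Biegler [8] defeat a class of line search methods on a nonconvex program, through a conflict between linearized constraints and positivity. Muramatsu and Vanderbei [6] exhibit false convergence of primal-dual affine scaling on a semidefinite program. The exponential bound of [1] comes from a central path with many turns. In $\mathrm{SDP}_\eta$, by contrast, the curve $(X(\mu),Z(\mu))$ does not depend on $\eta$. A method invariant under a change of basis of the constraints, such as the short-step method of [5], follows it in $O(\log(1/\epsilon))$ iterations for every $\eta$.

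Our obstruction therefore comes from the way the merit function weighs infeasibility against complementarity. Theorem 3.6 does not cover algorithms that rescale the data or impose the linear equations exactly. Nor does it cover different primal and dual step lengths, step lengths outside $[0,1]$, or primal iterates with no uniform bound. A polynomial algorithm must depart from our model in some such way. Within the model, the worst-case exponent of $1/\sigma_{\min}$ lies in $[1/8,\,3/16]$, and we have not determined it.
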